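# On the Interiors of Production Sets in Banach Lattices When Marginal Rates of Substitution Are Merely Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Peck proved that a closed, convex production set with free disposal has an interior point if its normalized supporting prices have a common nonzero positive lower bound. We determine the Banach lattices in which less suffices. The bound may be allowed to depend on the price, and may even be replaced by the absence of disjoint supporting prices, exactly when no positive operator maps the space onto an infinite dimensional Banach lattice with order continuous norm. These are also exactly the Banach lattices in which the second welfare theorem, for closed, convex economies with free disposal, needs no interiority assumption. An Orlicz space over $[0,1]$ or $\mathbb N$ is of this kind if and only if its lower index is infinite.

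## 1. Introduction

To decentralize a Pareto optimal allocation is to support a convex set, and in infinite dimensions the separation theorem asks that this set have an interior point. Debreu [5] obtained one from free disposal when the positive cone has an interior. For other commodity spaces it is customary to restrict the technology, as in Mas-Colell [14], Zame [18] and Khan–Vohra [10]. The last of these restrictions requires all supporting prices of norm one to dominate a single nonzero positive functional $g$. Khan and Peck [9] found that, in a Banach space, this already forces the production set to have an interior point. They also showed by example that their conclusion cannot be carried over to the weak\* interior.

This note asks how far their hypothesis can be weakened when the commodity space is a Banach lattice. The hypothesis makes two demands: one reference price $g$ serves for all supporting prices, and the bound is uniform. Without uniformity, each supporting price dominates some positive multiple of $g$, so that marginal rates of substitution are finite but need not be bounded. Without the reference price, one can still ask that any two supporting prices overlap by a definite amount. Without either, one asks only that no two supporting prices be disjoint.

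We settle all three cases. The reference price can be given up exactly when the dual has order continuous norm (Theorem 2). Uniformity can be given up exactly when no positive operator maps the space onto an infinite dimensional Banach lattice with order continuous norm, and then the reference price can be given up as well (Theorem 1). We call such spaces *thick*. In a thick space every boundary point of a closed, convex production set with free disposal has a supporting price. In every other Banach lattice we construct an irreversible production cone with finite marginal rates of substitution and no interior point.

One might expect thickness to be another name for the presence of an order unit. This is so for separable lattices, but not in general. We show that an Orlicz space is thick if and only if its lower index is infinite (Theorem 3). The spaces of subexponential and of sub-Gaussian functions on $[0,1]$ are therefore thick, although their positive cones have empty interiors. In terms of the economics, the thick lattices are precisely those in which Debreu's theorem holds, for closed, convex economies with free disposal, with its interiority assumption deleted (Theorem 4). Prices are taken from the full norm dual throughout, and we show that a predual will not do.

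The closest earlier work known to us is the following. Marti [13] studied which solid convex sets with empty interior are supported at every boundary point, in separable Fréchet lattices. Borwein, Lucet and Mordukhovich [4] related interiority to weak\* local compactness of the polar, which is again a uniform condition on the set. Our passage from a nonsupport point to a quotient is an ordered counterpart of arguments of Johnson–Rosenthal [8] and Saxon–Wilansky [16] on separable quotients. Finally, a Banach lattice has the *dual positive Schur property* [2] if weak\* null sequences of positive functionals are norm null. Wnuk [17] characterized this property and gave examples of it, and condition (f) of Theorem 1 is patterned on his characterization. The property easily implies thickness. It is not necessary, since it fails in all the Orlicz sequence spaces of Theorem 3.

Section 2 contains the general results, Section 3 three examples which complete and delimit them, and Section 4 the application to the second welfare theorem.

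## 2. The Results

Let $X\neq\{0\}$ be a real Banach lattice with closed unit ball $B$ and dual $X^*$. A *production set* is a closed, convex set $C\subset X$ that contains $-X_+$. Such a set satisfies $C-X_+\subset C$. Put
$$\alpha(f,C)=\sup_{x\in C}f(x).$$
Then $\alpha(f,C)\ge0$, and $\alpha(f,C)<\infty$ implies $f\ge0$. A nonzero $f\in X^*$ *supports* $C$ at $z\in C$ if $f(z)=\alpha(f,C)$, and $z$ is then a *support point*. Let $S(C)$ be the set of supporting functionals of norm one.

The hypothesis of [9] is that $f\ge g$ for all $f\in S(C)$ and some nonzero $g\in X_+^*$. It implies each of the following.

- **(F)** There is a nonzero $g\in X_+^*$ such that each $f\in S(C)$ satisfies $f\ge c_fg$ for some $c_f>0$.
- **(U)** There is $\delta>0$ such that $\|f\wedge f'\|\ge\delta$ for all $f,f'\in S(C)$.
- **(O)** $f\wedge f'\ne0$ for all $f,f'\in S(C)$.

Each of (F) and (U) implies (O). We say that $X$ is *thick* if no positive linear operator maps $X$ onto an infinite dimensional Banach lattice with order continuous norm.

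**Theorem 1.** *For a Banach lattice $X$ the following are equivalent.*

- (a) *$X$ is thick.*
- (b) *If a production set $C$ has empty interior, then $S(C)$ contains uncountably many pairwise disjoint functionals.*
- (c) *Every production set satisfying* (O) *has an interior point.*
- (d) *Every production set satisfying* (F) *has an interior point.*
- (e) *Every boundary point of every production set is a support point.*
- (f) *Every weak\* null sequence in $X_+^*$ is weakly null, and $X^*$ has no infinite dimensional reflexive closed sublattice.*

**Theorem 2.** *In a Banach lattice $X$, every production set satisfying* (U) *has an interior point if and only if the norm of $X^*$ is order continuous.*

We use two standard facts; see [15, Theorem 2.4.14 and Proposition 2.3.11] and [1, Theorem 4.19].

- **(L1)** If the norm of $X^*$ is not order continuous, then $X$ has a closed sublattice which is lattice isomorphic to $\ell^1$ and is the range of a positive projection. In particular, $X$ is not thick.
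- **(L2)** If the norm of $X^*$ is order continuous, then increasing norm bounded sequences in $X^*$ converge in norm. Moreover, for $h\in X_+^*$ and $\varepsilon>0$ there is $u\in X_+$ with $h((|x|-u)^+)\le\varepsilon$ for all $x\in B$.

Since $|x|\le u+(|x|-u)^+$, the element $u$ in (L2) satisfies
$$\|f\wedge h\|\le f(u)+\varepsilon\qquad\text{for all } f\in X_+^*. \tag{1}$$

The proof of Theorem 1 rests on three lemmas. The first uses a familiar disjointification.

**Lemma 1.** *Let $X^*$ have order continuous norm, and let $(f_n)$ be a weak\* null sequence of norm one elements of $X_+^*$. After passing to a subsequence, there are pairwise disjoint $g_n$ with $0\le g_n\le f_n$ and $\|f_n-g_n\|\le2^{-n}$.*

*Proof.* By (1), $\|f_n\wedge h\|\to0$ for each $h\in X_+^*$. We may therefore pass to a subsequence for which $\|f_n\wedge4^n\sum_{m<n}f_m\|\le2^{-n}$. Put $w=\sum_m2^{-m}f_m$ and
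$$g_n=\Big(f_n-4^n\sum_{m<n}f_m-2^{-n}w\Big)^+ .$$
For $m<n$ we have $g_n\le(f_n-4^nf_m)^+$ and $g_m\le(f_m-4^{-n}f_n)^+$, so $g_m\wedge g_n=0$. Also
$$f_n-g_n=f_n\wedge\Big(4^n\sum_{m<n}f_m+2^{-n}w\Big)$$
has norm at most $2^{1-n}$. Discard the first term and renumber. ∎

**Lemma 2.** *Let $X^*$ have order continuous norm. Let $(g_n)$ be a disjoint sequence of nonzero elements of $X_+^*$ such that, for every $x\in X$,*
$$\lim_{N\to\infty}\ \sup\{|h(x)|:\ h\in\operatorname{span}\{g_n:n>N\},\ \|h\|\le1\}=0. \tag{2}$$
*Then there is a Banach lattice $Z$ of sequences, with the unit vectors as a basis, such that $Tx=(g_n(x))_n$ maps the open unit ball of $X$ onto that of $Z$. In particular, $X$ is not thick.*

*Proof.* By disjointness, the norm of a finite sum $\sum a_ng_n$ is an increasing function of the numbers $|a_n|$. Hence
$$\|t\|_Z=\sup\Big\{\sum a_nt_n:\ a\text{ finitely supported},\ \Big\|\sum a_ng_n\Big\|\le1\Big\}$$
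is a complete lattice norm on the sequences for which it is finite. Let $Z$ be the closed span of the unit vectors $e_n$. They form an unconditional basis of $Z$, and the norm of $Z$ is order continuous. The operator $T$ is positive, $\|Tx\|_Z\le\|x\|$, and (2) says that $Tx\in Z$.

Let $\phi\in Z^*$ and $a_n=\phi(e_n)$. By finite dimensional duality, the norm of $\phi$ on $\operatorname{span}\{e_1,\dots,e_N\}$ is $\|\sum_{n\le N}a_ng_n\|$. These numbers increase to $\|\phi\|$. By (L2), the series $\sum a_n^+g_n$ and $\sum a_n^-g_n$ converge in norm. Thus $T^*\phi=\sum a_ng_n$ has norm $\|\phi\|$. So $T^*$ is an isometry, which gives the assertion about $T$. ∎

**Lemma 3.** *Let $X^*$ have order continuous norm, and suppose that some production set has a boundary point which is not a support point. Then there is a disjoint sequence $(g_n)$ in $X_+^*$ which satisfies* (2) *and $\frac12\le\|g_n\|\le1$.*

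*Proof.* Let $C$ be the set. Since $C-X_+\subset C$, we may translate the point to the origin. Observe that
$$(h_k)\text{ bounded and }\alpha(h_k,C)\to0\quad\Longrightarrow\quad h_k\to0\text{ weak*}. \tag{3}$$
Indeed, a nonzero weak\* cluster point would support $C$ at $0$.

There are points outside $C$ of arbitrarily small norm. Separating them from $C$, we obtain $f_n\ge0$ with $\|f_n\|=1$ and $\alpha(f_n,C)\le2^{-n}$. By (3), Lemma 1 applies. It gives a subsequence, which satisfies the same inequalities, and disjoint functionals $g_n$ with $\frac12\le\|g_n\|\le1$.

To prove (2), take any finite sums $h_k=\sum_{n>k}a_n^kg_n$ with $\|h_k\|\le1$. Then $|a_n^k|\le2$. The functionals $h_k'=\sum_{n>k}|a_n^k|f_n$ satisfy
$$|h_k|\le h_k',\qquad\|h_k'\|\le3,\qquad\alpha(h_k',C)\le2^{1-k}.$$
By (3), $|h_k(x)|\le h_k'(|x|)\to0$ for every $x$. ∎

*Proof of Theorem 1.* (a) ⇒ (e). By (L1), the norm of $X^*$ is order continuous. Now apply Lemmas 3 and 2.

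(a) ⇒ (b). Let $C$ have empty interior. For each $v\in X_+$, the point $-v$ is a boundary point of $C$. By (e), some $f\in S(C)$ has $-f(v)=\alpha(f,C)\ge0$, that is, $f(v)=0$.

Suppose that a maximal disjoint family in $S(C)$ is at most countable, say $\{h_n\}$. Put $h=\sum2^{-n}h_n$. Choose $u_k$ as in (1) with $\varepsilon=1/k$, and let
$$v=\sum_k2^{-k}\frac{u_k}{1+\|u_k\|}.$$
If $f\in S(C)$ and $f(v)=0$, then $f(u_k)=0$ for all $k$, and (1) gives $f\wedge h=0$. This contradicts maximality.

The implications (b) ⇒ (c) ⇒ (d) are immediate. Example 1 below shows that (d) and (e) both fail when (a) fails. Hence (a)–(e) are equivalent.

(a) ⇒ (f). Let $E$ be a reflexive closed sublattice of $X^*$. The evaluation map $X\to E^*$ is positive, and it is onto because its adjoint is the inclusion of $E$. The reflexive lattice $E^*$ has order continuous norm, so $E$ is finite dimensional.

Next suppose that a weak\* null sequence $(f_n)$ in $X_+^*$ is not weakly null. Passing to a subsequence and normalizing, we may assume that $\|f_n\|=1$ and $\xi(f_n)\ge2$ for some $\xi\in X_+^{**}$. By (L1), Lemma 1 applies. Discarding finitely many terms, we get $\xi(g_n)\ge1$. Consequently
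$$\sum|a_n|\le\|\xi\|\,\Big\|\sum a_ng_n\Big\|$$
for all finite sums. Since $g_n\to0$ weak\*, (2) holds, and Lemma 2 contradicts (a).

(f) ⇒ (e). If $Q$ maps $X$ positively onto $\ell^1$, then the functionals $Q^*\mathbf 1_{[n,\infty)}$ are positive and weak\* null but not weakly null. So, by (L1), the norm of $X^*$ is order continuous. If (e) fails, let $E$ be the closed span of the sequence $(g_n)$ of Lemma 3. It is a sublattice with basis $(g_n)$.

For a normalized block sequence $(h_k)$, the sequences $(h_k^+)$ and $(h_k^-)$ are weak\* null by (2), hence weakly null. Thus the basis is shrinking. It is boundedly complete by (L2). By James's theorem, a space with a shrinking, boundedly complete basis is reflexive. This contradicts (f). ∎

*Proof of Theorem 2.* Let $X^*$ have order continuous norm and let $C\ne X$ satisfy (U). By the Bishop–Phelps theorem [3], $C$ is the intersection of the half-spaces $\{f\le\alpha(f,C)\}$, $f\in S(C)$. Fix $h\in S(C)$ and take $u$ as in (1) with $\varepsilon=\delta/2$. Then $f(u)\ge\delta/2$ for all $f\in S(C)$. As in [9], it follows that $-u+\frac\delta2B$ lies in all these half-spaces. The converse is Example 2. ∎

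**Remark.** A lattice with an order unit is thick, since all its production sets have interior points. Conversely, suppose that $X$ is thick and that some $e\in X_+$ has $f(e)>0$ for all nonzero $f\ge0$. Such an $e$ exists if $X$ is separable. Then $-e$ is not a support point of $-X_+$, so it is an interior point, and $e$ is an order unit. Thick lattices without an order unit are therefore nonseparable.

## 3. Three Examples

The first two examples complete the proofs above. The third decides which Orlicz spaces are thick.

### Example 1

Suppose that $X$ is not thick, and let $g$ be *any* nonzero element of $X_+^*$. We construct a production cone which satisfies (F) with this $g$ and has empty interior. Its form is suggested by the first counterexample of [9].

Let $T$ map $X$ positively onto an infinite dimensional Banach lattice $Z$ with order continuous norm. Choose $x_0\in X_+$ with $g(x_0)=1$, and a disjoint sequence $(z_n)$ of norm one elements of $Z_+$. Put
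$$u=Tx_0+\sum_n2^{-n}z_n.$$
By order continuity, the band generated by $u$ is a projection band, and the ideal $Z_u$ generated by $u$ is dense in it. Composing $T$ with the band projection, we may assume that $Z_u$ is dense in $Z$. Define
$$\rho(x)=\inf\{t\ge0:\ Tx\le tu\},\qquad\pi(x)=g(x)+\|x^+\|+\rho(x),$$
$$C=\{x\in X:\ \pi(x)\le0\},$$
where $\inf\emptyset=\infty$. The functions $\rho$ and $\pi$ are increasing, sublinear and lower semicontinuous. Also $\rho(x_0)\le1$, and $\pi(-y)=-g(y)$ for $y\ge0$.

**Claim 1.** *$C$ is a closed, convex cone which contains $-X_+$, and $C\cap(-C)=\{0\}$.*

*Proof.* Only the last assertion needs comment. Adding $\pi(x)\le0$ and $\pi(-x)\le0$ gives $\|x^+\|+\|x^-\|\le0$. ∎

**Claim 2.** *$C$ has empty interior, and $\rho(w)=\infty$ for some $w\in X_+$.*

*Proof.* Suppose that $\rho\le t$ on a ball centered at $x_1$. Since $T$ is open, there is $r>0$ with $rz_n\le tu-Tx_1$ for all $n$. This is impossible, because order bounded disjoint sequences in $Z$ are norm null. Thus $\rho$ is bounded on no ball.

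Since $\rho\le-g$ on $C$, the set $C$ contains no ball. By Baire's theorem $\rho(x)=\infty$ for some $x$, and we take $w=x^+$. ∎

**Claim 3.** *If $f\neq0$ and $\alpha(f,C)<\infty$, then $f(x_0)>0$ and $f\ge\dfrac{f(x_0)}{\pi(x_0)}\,g$.*

*Proof.* We have $f\le0$ on $C$, and $f\ge0$. The subspace $T^{-1}(Z_u)$ is dense because $T$ is open. For $x$ in this subspace, $\pi(x-sx_0)\le\pi(x)-s\le0$ for large $s$, and so $f(x)\le sf(x_0)$. If $f(x_0)$ were zero, $f$ would vanish on a dense subspace. Hence $f(x_0)>0$.

Now $1\le\pi(x_0)<\infty$. For $y\ge0$, sublinearity shows that
$$\frac{g(y)}{\pi(x_0)}\,x_0-y\in C.$$
Apply $f$ to this point. ∎

Thus $C$ satisfies (F), and $-x_0$ is a boundary point which is not a support point. Both (d) and (e) fail.

### Example 2

Suppose that the norm of $X^*$ is not order continuous. By (L1), a positive operator $Q$ maps $X$ onto $\ell^1$. Let
$$Y=\Big\{y\in\ell^1:\ \sum_{n\ge N}y_n\le0\text{ for all }N\Big\},\qquad C=Q^{-1}(Y).$$
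Then $C$ is a production cone.

**Claim 1.** *$C$ has empty interior.*

*Proof.* For $y\in Y$ and $\varepsilon>0$, the point $y+\varepsilon e_N$ lies outside $Y$ for large $N$. So $Y$ has empty interior, and $Q$ is open. ∎

**Claim 2.** *There is $\delta>0$ such that every finite subset of $S(C)$ has a positive lower bound of norm at least $\delta$.*

*Proof.* Each $f\in S(C)$ vanishes on $\ker Q$. Hence $f=Q^*a$, where $a\in\ell^\infty$ is nonpositive on $Y$ and $\|a\|_\infty\ge1/\|Q\|$. Since $Y$ contains $-e_1$ and all $e_n-e_{n+1}$, the sequence $a$ is nonnegative and nondecreasing. Therefore
$$f\ge\frac1{2\|Q\|}\,Q^*\mathbf 1_{[N,\infty)}$$
for all large $N$. One $N$ serves for finitely many $f$. The norms of the right-hand sides are bounded away from zero, since $Q^*$ is an isomorphic embedding. ∎

So (U) holds, even for finite families in place of pairs. In $L^1[0,1]$, then, neither (F) nor (U) gives an interior point. In $L^p[0,1]$ with $1<p<\infty$, condition (U) does and (F) does not.

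### Example 3

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and vanish only at $0$. Let $\mu$ be Lebesgue measure on $[0,1]$ or counting measure on $\mathbb N$. Put
$$I(x)=\int\Phi(|x|)\,d\mu .$$
The Orlicz space $L^\Phi(\mu)$ consists of all $x$ with $I(x/\lambda)<\infty$ for some $\lambda>0$. Its unit ball is $\{I\le1\}$.

None of these spaces has an order unit. On $[0,1]$, every set of positive measure carries an unbounded element of the space. On $\mathbb N$, all elements tend to zero while the unit vectors have equal norms. The latter fact also shows that the coordinate functionals violate the dual positive Schur property.

Let $J$ be an interval $[t_0,\infty)$ in the first case and $(0,t_0]$ in the second. The *lower index* of $\Phi$ is the supremum of those $p$ for which there is $K_p$ with
$$\Phi(s)/s^p\le K_p\,\Phi(t)/t^p\qquad(s\le t\text{ in }J).$$
The *upper index* is the infimum of those $p$ for which such an inequality holds for $s\ge t$ in $J$. Neither depends on $t_0$.

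**Theorem 3.** *$L^\Phi(\mu)$ is thick if and only if the lower index of $\Phi$ is infinite.*

The lower index is infinite whenever $t\Phi'(t)/\Phi(t)\to\infty$ at the relevant endpoint. Examples are $e^t-1$ and $e^{t^2}-1$ on $[0,1]$ and, on $\mathbb N$, any $\Phi$ which equals $e^{-1/t}$ near $0$.

**Claim 1.** *If $X=L^\Phi(\mu)$ is thick, then the lower index of $\Phi$ is infinite.*

*Proof.* Let $\Psi$ be the complementary function. Then $L^\Psi(\mu)$ is a closed sublattice of $X^*$, so its norm is order continuous by (L1). Hence $\Psi$ is finite and positive on a suitable $J$ and satisfies the $\Delta_2$ condition there. Its upper index $q$ is therefore finite, and it is the exponent conjugate to the lower index of $\Phi$; see [12].

By the theorem of Lindenstrauss and Tzafriri [11], an Orlicz space over $[0,1]$ or $\mathbb N$ whose function satisfies the relevant $\Delta_2$ condition contains, for each $r$ in the closed interval between its indices, a disjoint sequence equivalent to the unit vector basis of $\ell^r$. Taking $r=q$, we see from Theorem 1(f) that $q=1$. ∎

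For the converse, assume that the lower index is infinite, and take $t_0=1$. On $[0,1]$, replace $\Phi$ by $(\Phi-\Phi(1))^+$. On $\mathbb N$, redefine $\Phi$ to be $+\infty$ on $(1,\infty)$. This leaves the space unchanged and replaces the norm by an equivalent one. With new constants $K_p\ge1$, we now have
$$I(x/\lambda)\le K_p\lambda^{-p}I(x)\qquad(x\in X,\ \lambda\ge1,\ 1\le p<\infty). \tag{4}$$
On $\mathbb N$ this is immediate. On $[0,1]$, the case $\lambda\le2$ is trivial, and for $\lambda>2$ one uses $\Phi(t)-\Phi(1)\ge\Phi(t)/2$ for $t\ge2$.

We shall also use that $I$ is additive on disjoint elements, and that, by monotone convergence,
$$y_k\in X_+,\quad\sum_kI(y_k)<\infty\quad\Longrightarrow\quad\sup_ky_k\in X. \tag{5}$$

By (4), a sum of $N$ disjoint elements of $B$ has norm at most $(K_2N)^{1/2}$. So $X$ has no sublattice isomorphic to $\ell^1$, and the norm of $X^*$ is order continuous by (L1).

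Suppose that $X$ is not thick. By Theorem 1(e) and Lemmas 3 and 2, we obtain $(g_n)$ and $T:X\to Z$ as in those lemmas. Define
$$\varphi_n(t)=\inf\{I(x):\ x\in X_+,\ g_n(x)\ge t\}\qquad(t\ge0).$$
These functions are nondecreasing. They satisfy $\varphi_n(0)=0$ and $\varphi_n(\frac14)\le1$, and (4) gives $\varphi_n(t/\lambda)\le K_p\lambda^{-p}\varphi_n(t)$. The next two claims contradict each other, and so finish the proof of Theorem 3.

**Claim 2.** *For every $y\in X_+$ there is $N$ such that $\sum_{n>N}\varphi_n(2g_n(y))\le1$.*

*Proof.* The tails of $3Ty$ tend to zero in $Z$. By Lemma 2, there are $N$ and an element of $B$ whose image under $T$ is the tail beyond $N$. Its modulus $x$ satisfies $I(x)\le1$ and $g_n(x)\ge3g_n(y)$ for $n>N$.

Let $A$ be a finite set of indices $n>N$ with $g_n(y)>0$, and let $\varepsilon>0$. In what follows, all indices range over $A$. Since $g_n\wedge\sum_{m\ne n}g_m=0$, the Riesz–Kantorovich formula gives $0\le v_n\le x$ with
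$$g_n(x-v_n)+\sum_{m\ne n}g_m(v_n)<\varepsilon.$$
The elements $x_n=(v_n-\sum_{m\ne n}v_m)^+$ are pairwise disjoint, lie in $[0,x]$, and satisfy $g_n(x_n)\ge g_n(x)-|A|\varepsilon$. For small $\varepsilon$ this is at least $2g_n(y)$. Hence
$$\sum_{n\in A}\varphi_n(2g_n(y))\le\sum_{n\in A}I(x_n)\le I(x)\le1.\qquad∎$$

**Claim 3.** *There is $y\in X_+$ such that $\sum_{n>N}\varphi_n(2g_n(y))>1$ for every $N$.*

*Proof.* Choose an infinite set $M\subset\mathbb N$ along which $\varphi_n(2^{-j})$ converges, for every $j\ge2$, to a limit $b_j\in[0,1]$.

Suppose that some $b_j$ is zero. Then there are $n_k\to\infty$ and $y_k\in X_+$ with $I(y_k)<2^{-k}$ and $g_{n_k}(y_k)\ge2^{-j}$. By (5), $y=\sup y_k$ belongs to $X$, and $g_{n_k}(y)\ge2^{-j}$ for all $k$. This contradicts (2).

Thus $0<b_j\le K_p2^{-(j-2)p}$ for all $j$ and $p$. It follows that $\inf_jb_{j+1}/b_j=0$. For each $k\ge1$, choose $j=j(k)$ with $b_{j+1}<2^{-k}b_j$. For all large $n\in M$,
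$$\varphi_n(2^{-j-1})<2^{-k}\varphi_n(2^{-j})\qquad\text{and}\qquad b_j/2\le\varphi_n(2^{-j})\le1.$$
We can therefore choose a finite set $A_k$ of such indices, all greater than $k$, with
$$1<\sum_{n\in A_k}\varphi_n(2^{-j})\le2.$$
For $n\in A_k$, choose $y_{k,n}\in X_+$ with
$$g_n(y_{k,n})\ge2^{-j-1}\qquad\text{and}\qquad I(y_{k,n})<2^{-k}\varphi_n(2^{-j}).$$
Then $\sum_{k,n}I(y_{k,n})\le\sum_k2^{1-k}<\infty$, so $y=\sup_{k,n}y_{k,n}$ belongs to $X$ by (5). For $n\in A_k$ we have $2g_n(y)\ge2^{-j(k)}$. Hence $\sum_{n\in A_k}\varphi_n(2g_n(y))>1$ for every $k$. ∎

**Remark.** Khan and Peck also proved a version of their theorem for weak\* closed sets and prices in the predual. That version cannot be improved in the same way. For $\Phi(t)=e^t-1$, the thick space $L^\Phi[0,1]$ is the dual of $L^\Psi[0,1]$. Consider the weak\* closed production cone
$$C=\Big\{x:\ \int x+\operatorname{ess\,sup}x^+\le0\Big\}.$$
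Its elements are bounded above, so its norm interior is empty. It contains $\frac12(\int y)\mathbf 1-y$ for every $y\ge0$. Hence each supporting price $f\in L^\Psi$ satisfies $f\ge\frac12\int f>0$. Thus (F) holds for predual prices. The disjoint family promised by Theorem 1(b) has at most one member in the predual.

## 4. The Theorem of Debreu

By a *closed, convex economy with free disposal* we mean the following data.

- There are finitely many consumers. Consumer $i$ has a convex consumption set in $X$ and a complete preorder $\succeq_i$ on it, whose upper contour sets are closed in $X$ and convex. Moreover, $x'\succ_ix$ implies $tx'+(1-t)x\succ_ix$ for $0<t<1$.
- There are finitely many firms with closed, convex sets $Y_j\subset X$, and $Y_1-X_+\subset Y_1$.
- There is a total endowment $\omega\in X$.

An allocation $((x_i),(y_j))$ is attainable if $\sum x_i=\omega+\sum y_j$. A nonzero $f\in X^*$ *supports* it if each $y_j$ maximizes $f$ on $Y_j$ and each $x_i$ minimizes $f$ on $P_i=\{x:x\succeq_ix_i\}$.

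**Theorem 4.** *A Banach lattice $X$ is thick if and only if, in every closed, convex economy with free disposal on $X$, every Pareto optimal allocation at which some consumer is not satiated has a supporting price.*

*Proof.* Let $X$ be thick, and let $((x_i),(y_j))$ be such an allocation. Denote the closed, convex sets $Y_j-y_j$ and $x_i-P_i$ by $D_1,\dots,D_s$. Each contains $0$. Put
$$D=\sum_{l=1}^s(D_l\cap B)-X_+.$$
By free disposal, $D\subset\sum_lD_l$. The closure $\overline D$ is a production set.

If $0$ is a boundary point of $\overline D$, Theorem 1(e) gives a nonzero $f$ with $f\le0$ on each $D_l\cap B$. By convexity, $f\le0$ on each $D_l$, so $f$ supports the allocation.

Suppose instead that $rB\subset\overline D$ for some $r>0$. We use the convex series argument of Jameson [7]. By successive approximation, each $x\in\frac r2B$ can be written as $\sum_{k\ge1}2^{-k}d_k$ with $d_k\in D$ and $\|d_k\|\le2r$. Write
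$$d_k=\sum_ld_{k,l}-v_k,\qquad d_{k,l}\in D_l\cap B,\quad v_k\ge0.$$
The $v_k$ are bounded. The series $\sum_k2^{-k}d_{k,l}$ and $\sum_k2^{-k}v_k$ therefore converge, in $D_l\cap B$ and $X_+$ respectively. Hence $x\in D$.

Let consumer 1 be unsatiated, and take $x_1'\succ_1x_1$. For small $\varepsilon>0$ we have $\varepsilon(x_1'-x_1)\in D$, so
$$\varepsilon(x_1'-x_1)=\omega+\sum_jy_j''-\sum_ix_i''$$
with $y_j''\in Y_j$ and $x_i''\in P_i$. Put $x_i'=x_i$ for $i\ne1$. The allocation
$$\Big(\Big(\frac{x_i''+\varepsilon x_i'}{1+\varepsilon}\Big)_i,\ \Big(\frac{y_j''+\varepsilon y_j}{1+\varepsilon}\Big)_j\Big)$$
is attainable and leaves no consumer worse off. Consumer 1 is strictly better off. If $x_1''\succeq_1x_1'$, this follows from convexity of the upper contour set at $x_1'$. Otherwise it follows from the assumption on strict preference. This contradicts Pareto optimality.

Conversely, suppose that $X$ is not thick, and take $C$, $\rho$, $x_0$ and $w$ from Example 1. Let there be one firm with production set $C$. Let there be one consumer, with consumption set $X_+$, endowment $x_0+w$, and the concave utility function
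$$V(x)=\max\{t\ge0:\ x\ge tw\}.$$
This is a closed, convex economy with free disposal, and the consumer is never satiated.

The allocation $(w,-x_0)$ is attainable. A better one would require some $y\in C$ with $y\ge\varepsilon w-x_0$ and $\varepsilon>0$. That would give $\varepsilon\rho(w)\le\rho(y)+\rho(x_0)<\infty$, which is false. So the allocation is Pareto optimal. No price supports it, because $-x_0$ is not a support point of $C$. ∎

**Remark.** As in [5], the conclusion for consumers is cost minimization. Passing to preference maximization requires a cheaper point. This qualification matters here: in a thick lattice without an order unit, each given bundle has value zero at some nonzero positive price.

## References

[1] C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, Dordrecht, 2006.

[2] B. Aqzzouz, A. Elbour and A. W. Wickstead, Positive almost Dunford–Pettis operators and their duality, *Positivity* 15 (2011), 185–197.

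[3] E. Bishop and R. R. Phelps, The support functionals of a convex set, *Proc. Sympos. Pure Math.* 7, American Mathematical Society, 1963, 27–35.

[4] J. M. Borwein, Y. Lucet and B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, *Journal of Convex Analysis* 7 (2000), 375–393.

[5] G. Debreu, Valuation equilibrium and Pareto optimum, *Proc. Nat. Acad. Sci. U.S.A.* 40 (1954), 588–592.

[6] M. González and T. Kania, Grothendieck spaces: the landscape and perspectives, arXiv:2102.03838. (Section 6.3 surveys the first condition in Theorem 1(f), known as the positive Grothendieck property.)

[7] G. J. O. Jameson, Convex series, *Proc. Cambridge Philos. Soc.* 72 (1972), 37–47.

[8] W. B. Johnson and H. P. Rosenthal, On w\*-basic sequences and their applications to the study of Banach spaces, *Studia Mathematica* 43 (1972), 77–92.

[9] M. Ali Khan and N. T. Peck, On the interiors of production sets in infinite dimensional spaces, BEBR Faculty Working Paper No. 1374, University of Illinois at Urbana-Champaign, 1987.

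[10] M. Ali Khan and R. Vohra, On approximate decentralization of Pareto optimal allocations in locally convex spaces, *Journal of Approximation Theory* 52 (1988), 149–161.

[11] J. Lindenstrauss and L. Tzafriri, On Orlicz sequence spaces III, *Israel Journal of Mathematics* 14 (1973), 368–389.

[12] L. Maligranda, *Orlicz Spaces and Interpolation*, Seminars in Mathematics 5, Universidade Estadual de Campinas, 1989.

[13] J. T. Marti, On the existence of support points of solid convex sets, *Pacific Journal of Mathematics* 51 (1974), no. 1.

[14] A. Mas-Colell, Valuation equilibrium and Pareto optimum revisited, in *Contributions to Mathematical Economics*, W. Hildenbrand and A. Mas-Colell (eds.), North-Holland, 1986, 317–331.

[15] P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.

[16] S. A. Saxon and A. Wilansky, The equivalence of some Banach space problems, *Colloquium Mathematicum* 37 (1977), 217–226.

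[17] W. Wnuk, On the dual positive Schur property in Banach lattices, *Positivity* 17 (2013), 759–773.

[18] W. R. Zame, Competitive equilibria in production economies with an infinite-dimensional commodity space, *Econometrica* 55 (1987), 1075–1108.
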